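\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\begin{document}

\title{A short proof of the polynomial rate for Wiener density estimation from corrupted functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Smooth random functions that are privatised by adding Wiener processes have a density with respect to the law of the noise. Delaigle and Meister~(2021) showed that a Hermite series estimator of this density has mean integrated squared error at most $n^{-\gamma+o(1)}$, where $\gamma\in(0,1)$ measures how fast the coordinates of the raw data decay. We give a one-page proof of this theorem, with the same estimator, tuning parameters and assumptions. The whole squared bias is written as the mean difference between the exponential function and its Taylor polynomial, evaluated at two bounded real random variables. As complements, we shorten the proof of their minimax lower bound $n^{-1/(2-\gamma)+o(1)}$ and show that a modified estimator attains it.
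\end{abstract}

\noindent {\small \textit{Keywords:} Gaussian mixtures, Hermite polynomials, minimax rates, privatised functional data, Wiener measure.}

\section{Introduction}\label{sec:intro}

A sample of curves can be made differentially private by adding an independent Gaussian process to each curve before release; see Hall et al.~(2013). Delaigle and Meister~(2021), abbreviated DM below, observed that Wiener noise also gives the released curves a density $f_Y$ with respect to a known measure. They estimated $f_Y$ by a Hermite series of degree $K$ in $m$ coordinates, refining an estimator of Dabo-Niang~(2004). Their main result, Theorem~4.2 in the arXiv version whose numbering we use, states that the risk decreases at a polynomial rate although the data are infinite-dimensional.

The proof in DM, which is the only one we know, has three stages. First, $f_Y$ is approximated by a function of $m$ coordinates. This function is identified as a conditional expectation, and its error is found by computing a conditional variance (their Lemma~3.1). Next, conditioning and Parseval's identity split the risk into three terms (their Theorem~4.1). Finally, the $m$-variate function is replaced by a Taylor polynomial, and the unbounded remainder is integrated using Gaussian moments of growing order (their Lemma~6.1).

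In this paper we show that the first and third stages can be dropped, and that the second then reduces to Pythagoras' theorem. The squared bias of the estimator is exactly
\begin{equation}\label{eq:intro}
E\Big(e^{S}-\sum_{d=0}^K \frac{S_m^d}{d!}\Big)\,,
\end{equation}
where $S$ is the inner product of the scaled derivatives of two independent raw curves, and $S_m$ is the contribution of the first $m$ coordinates to $S$. Both variables are bounded, so one line of calculus controls the effects of $m$ and $K$ together. The only facts about Gaussian measures that we quote are the Cameron--Martin formula and the orthonormality of the Hermite polynomials. Completeness of the Hermite system is not needed.

The ingredients have close antecedents. Computing the second moment of a Gaussian likelihood ratio from two independent copies of the signal is standard in testing theory; see Ingster and Suslina~(2003). Its truncated version in finite dimension is Theorem~2.6 of Kunisky et al.~(2019), and \eqref{eq:intro} adapts their formula. The link between Hermite coefficients and moments of the mixing law is widely used for finite-dimensional mixtures; see for example Wu and Yang~(2020), Doss et al.~(2023) and Do and Dao~(2026). From DM we keep the variance bound and the estimate of $E|S-S_m|$ with which the proof of their Lemma~3.1 ends. We prove all of these facts below. The simplification comes from applying the two-copy formula to the whole bias at once.

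We add two complements, neither of which is used for the main theorem. DM proved that no estimator converges faster than $n^{-1/(2-\gamma)+o(1)}$, and left open the gap between this bound and their rate. We give a shorter proof of the lower bound, using a discrete version of their construction and the argument of Assouad~(1983). We then close the gap by showing that the lower bound is attained. The data-driven choices of the basis and of the smoothing parameters in DM are not considered here.

Section~\ref{sec:model} recalls the model and Section~\ref{sec:method} defines the estimators. The results are stated in Section~\ref{sec:theory} and proved in Section~\ref{sec:proofs}. Sections~\ref{sec:side} to~\ref{sec:proofmain} contain the complete proof of the main theorem.

\section{Model and data}\label{sec:model}

The data $Y_1,\ldots,Y_n$ are independent copies of the random function
$$ Y=X+\sigma W $$
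on $[0,1]$. The constant $\sigma>0$ is known, $W$ is a standard Wiener process, and $X$ is independent of $W$ with unknown law $P_X$. Let $P_V$ be the law of $V=\sigma W$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L_2([0,1])$, and $\langle\cdot,\cdot\rangle_V$ and $\|\cdot\|_V$ for those of $L_2(P_V)$. The first two assumptions of DM are in force throughout.

\medskip
\noindent{\bf Assumption 1}\\
Almost surely, $X$ is twice continuously differentiable and $X(0)=0$.

\medskip
\noindent{\bf Assumption 2}\\
Almost surely, $\|X'\|_2\le C_{X,1}$, where $C_{X,1}\in(0,\infty)$ is a constant.

\medskip
Put $A=X'/\sigma$ and $r=C_{X,1}/\sigma$, so that $\|A\|_2\le r$. For $a\in L_2([0,1])$, define the Wiener integral and its exponential
$$ \xi_a(v)=\frac1\sigma\int_0^1 a(t)\,dv(t)\,,\qquad L_a=\exp\big(\xi_a-\|a\|_2^2/2\big)\,. $$
The formula of Cameron and Martin~(1944) says that $L_a$ is the $P_V$-density of the process $t\mapsto\sigma\int_0^t a(s)\,ds+\sigma W(t)$. Hence $Y$ has the $P_V$-density
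\begin{equation}\label{eq:density}
f_Y(v)=E\,L_A(v)\,.
\end{equation}
Here $L_A(v)$ is jointly measurable, since under Assumption~1 we can define $\xi_A(v)$ through integration by parts. The risk of an estimator $\hat f$ is
$$ {\cal R}(\hat f,f_Y)=E\,\|\hat f-f_Y\|_V^2\,. $$

\section{Methodology}\label{sec:method}

\subsection{The Hermite series estimator}

Fix an orthonormal basis $\{\varphi_j\}_{j\ge1}$ of $L_2([0,1])$, and put $\xi_j=\xi_{\varphi_j}$ and $A_j=\langle A,\varphi_j\rangle$. Under $P_V$ the $\xi_j$'s are independent $N(0,1)$ variables, while
\begin{equation}\label{eq:coord}
\xi_j(Y)=A_j+Z_j\,,
\end{equation}
where the $Z_j=\int_0^1\varphi_j\,dW$ are independent $N(0,1)$ variables, independent of $A$.

The normalised Hermite polynomials $H_0,H_1,\ldots$ are defined by
\begin{equation}\label{eq:gen}
e^{tz-t^2/2}=\sum_{d\ge0}\frac{t^d}{\sqrt{d!}}\,H_d(z)\,.
\end{equation}
They are orthonormal under the $N(0,1)$ law (Szeg\H{o},~1939). For integers $m\ge1$ and $K\ge0$, let ${\cal I}=\{k\in\mathbb N_0^m: k_1+\cdots+k_m\le K\}$, a set with $\binom{m+K}{K}$ elements. The functions $\Psi_k=\prod_{j=1}^m H_{k_j}(\xi_j)$ are orthonormal in $L_2(P_V)$. The estimator in the main theorem of DM, where their weight function is $\omega_K\equiv1$, is
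\begin{equation}\label{eq:est}
\hat f_Y^{[m,K]}=\sum_{k\in{\cal I}}\hat c_k\Psi_k\,,\qquad \hat c_k=\frac1n\sum_{i=1}^n\Psi_k(Y_i)\,.
\end{equation}

\subsection{Estimating the terms of high degree}\label{sec:corr}

The following modification is used only in Theorem~\ref{T:sharp}. It combines convex aggregation (Juditsky and Nemirovski,~2000; Rigollet and Tsybakov,~2007), minimum distance estimation (Yatracos,~1985) and the median of means (Nemirovsky and Yudin,~1983).

Let $Q$ be the orthogonal projection of $L_2(P_V)$ onto $\{\Psi_k:k\in{\cal I}\}^\perp$. In the ball of radius $r$ of the span of $\varphi_1,\ldots,\varphi_m$, choose a $(1/n)$-net ${\cal N}$ with $\#{\cal N}\le(1+2rn)^m$. Let ${\cal C}$ be the convex hull of $\{L_a:a\in{\cal N}\}$ and put $h_a=QL_a$.

Form $q=\lceil8\log(n\,\#{\cal N})\rceil$ disjoint blocks of $\lfloor n/q\rfloor$ observations; for our choice of $m$, we have $q\le n$ when $n$ is large. Let $T_a$ be a median of the $q$ block averages of the $h_a(Y_i)$'s. Among the minimisers over $g\in{\cal C}$ of
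$$ \Delta(g)=\max_{a\in{\cal N}}\big|\langle g,h_a\rangle_V-T_a\big|\,, $$
let $\hat g$ be the one of smallest norm. The modified estimator is
\begin{equation}\label{eq:est2}
\tilde f_Y^{[m,K]}=\hat f_Y^{[m,K]}+Q\hat g\,.
\end{equation}

\section{Theoretical properties}\label{sec:theory}

\subsection{Finite sample properties}

The size of the coordinates that \eqref{eq:est} ignores is measured by
$$ \tau_m=\sum_{j,l>m}\big\{E\big(\langle X',\varphi_j\rangle\langle X',\varphi_l\rangle\big)\big\}^2=\sigma^4\sum_{j,l>m}\{E(A_jA_l)\}^2\,. $$
In the notation of DM, $\tau_m=\sum_{j,l>m}|\langle\varphi_j,\Gamma_X\varphi_l\rangle|^2$.

\begin{thm}\label{T:finite}
If Assumptions 1 and 2 hold then, for all $n,m\ge1$ and $K\ge0$,
\begin{equation}\label{eq:finite}
{\cal R}\big(\hat f_Y^{[m,K]},f_Y\big)\le\frac{e^{Kr^2}}{n}\binom{m+K}{K}+e^{r^2}\frac{r^{2K+2}}{(K+1)!}+e^{r^2}\frac{\sqrt{\tau_m}}{\sigma^2}\,.
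\end{equation}
\end{thm}

The first and last terms are the terms ${\cal V}$ and ${\cal D}$ of Theorem~4.1 in DM. The middle term replaces their bound $O\{r^{2K}(2r+\sqrt2)^{2K}/(K+1)!\}$ on the remaining term ${\cal B}$.

\subsection{Asymptotic properties}

The rates depend on the third assumption of DM.

\medskip
\noindent{\bf Assumption 3}\\
For all $m\in\mathbb N$, $\tau_m\le C_{X,2}\exp(-C_{X,3}m^\gamma)$, where $C_{X,2}$, $C_{X,3}$ and $\gamma$ are positive constants.

\medskip
Let ${\cal F}_X$ be the class of laws $P_X$ that satisfy Assumptions 1 to 3 for a given basis and given constants. We can now state the main theorem.

\begin{thm}[DM, Theorem 4.2]\label{T:main}
Let $\gamma\in(0,1)$ and $C_M>2/C_{X,3}$. With $K=\lfloor\gamma\log n/\log\log n\rfloor$ and $m=\lfloor(C_M\log n)^{1/\gamma}\rfloor$,
$$ \limsup_{n\to\infty}\ \sup_{P_X\in{\cal F}_X}\frac{\log{\cal R}\big(\hat f_Y^{[m,K]},f_Y\big)}{\log n}\le-\gamma\,. $$
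\end{thm}

The next result is Theorem~4.3 of DM, without their restriction $C_{X,1}=1$. They write the exponent in the equivalent form $-\gamma+(\gamma-1)^2/(\gamma-2)$.

\begin{thm}\label{T:lower}
Let $\gamma\in(0,1)$ and let each $\varphi_j$ be continuously differentiable. Every sequence of estimators $\hat f_n$ satisfies
$$ \liminf_{n\to\infty}\ \sup_{P_X\in{\cal F}_X}\frac{\log{\cal R}(\hat f_n,f_Y)}{\log n}\ge-\frac1{2-\gamma}\,. $$
\end{thm}

DM suspected that this bound was not sharp. Our last theorem shows that it is, so that the minimax risk is $n^{-1/(2-\gamma)+o(1)}$ under the conditions of Theorem~\ref{T:lower}.

\begin{thm}\label{T:sharp}
Take $\gamma$ and $m$ as in Theorem~\ref{T:main}, and let $K=\lfloor\kappa\log n/\log\log n\rfloor$ with $\kappa=\gamma/(2-\gamma)$. Then the estimator \eqref{eq:est2} satisfies
$$ \limsup_{n\to\infty}\ \sup_{P_X\in{\cal F}_X}\frac{\log{\cal R}\big(\tilde f_Y^{[m,K]},f_Y\big)}{\log n}\le-\frac1{2-\gamma}\,. $$
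\end{thm}

The estimator \eqref{eq:est2} serves to identify the minimax exponent and is not meant for practical use. It depends on the constants of the class, and its net has superpolynomial size.

\section{Proofs}\label{sec:proofs}

All $O(\cdot)$ and $o(\cdot)$ terms are uniform over $P_X\in{\cal F}_X$.

\subsection{Side results}\label{sec:side}

Since $L_aL_b=e^{\langle a,b\rangle}L_{a+b}$ and $L_{a+b}$ is a probability density,
\begin{equation}\label{eq:LL}
\langle L_a,L_b\rangle_V=e^{\langle a,b\rangle}\,.
\end{equation}

\begin{lem}\label{L:shift}
For $Z\sim N(0,1)$, $x\in\mathbb R$ and $d\ge0$,
$$ E\,H_d(x+Z)=x^d/\sqrt{d!}\,,\qquad E\,H_d^2(x+Z)\le e^{dx^2}\,. $$
\end{lem}

\begin{proof}
Multiplying \eqref{eq:gen} by $e^{tx}$ and comparing the coefficients of $t^d$ gives
$$ H_d(x+Z)=\sum_{j=0}^d\binom dj^{1/2}\frac{x^j}{\sqrt{j!}}\,H_{d-j}(Z)\,. $$
By orthonormality and $H_0=1$, the mean is the term $j=d$, and the second moment is $\sum_j\binom dj x^{2j}/j!\le\sum_j(dx^2)^j/j!\le e^{dx^2}$.
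\end{proof}

\subsection{Proof of Theorem~\ref{T:finite}}\label{sec:prooffinite}

Let $\tilde A$ be an independent copy of $A$, and put
$$ S=\langle A,\tilde A\rangle=\sum_{j\ge1}A_j\tilde A_j\,,\qquad S_m=\sum_{j\le m}A_j\tilde A_j\,. $$
Both lie in $[-r^2,r^2]$, because $\sum_j|A_j\tilde A_j|\le r^2$. By \eqref{eq:density}, \eqref{eq:LL} and Fubini's theorem, $\|f_Y\|_V^2=E\,e^S$. The mean of $\hat c_k$ is $c_k=E\,\Psi_k(Y)=\langle f_Y,\Psi_k\rangle_V$, so Pythagoras' theorem gives
\begin{equation}\label{eq:pyth}
{\cal R}\big(\hat f_Y^{[m,K]},f_Y\big)=\frac1n\sum_{k\in{\cal I}}\operatorname{var}\Psi_k(Y)+\Big(E\,e^S-\sum_{k\in{\cal I}}c_k^2\Big)\,.
\end{equation}
Given $A$, the coordinates \eqref{eq:coord} are independent. Lemma~\ref{L:shift} therefore yields, for $k\in{\cal I}$,
$$ c_k=E\prod_{j=1}^m\frac{A_j^{k_j}}{\sqrt{k_j!}}\,,\qquad E\,\Psi_k^2(Y)\le E\exp\Big(\sum_{j=1}^mk_jA_j^2\Big)\le e^{Kr^2}\,. $$
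The inequality bounds the first term of \eqref{eq:pyth} by the first term of \eqref{eq:finite}. The equality and the multinomial theorem give
$$ \sum_{k\in{\cal I}}c_k^2=E\sum_{k\in{\cal I}}\prod_{j=1}^m\frac{(A_j\tilde A_j)^{k_j}}{k_j!}=E\sum_{d=0}^K\frac{S_m^d}{d!}\,. $$
Hence, by the mean value theorem and Taylor's theorem on $[-r^2,r^2]$, the second term of \eqref{eq:pyth} is
$$ E\big(e^S-e^{S_m}\big)+E\Big(e^{S_m}-\sum_{d=0}^K\frac{S_m^d}{d!}\Big)\le e^{r^2}E|S-S_m|+e^{r^2}\frac{r^{2K+2}}{(K+1)!}\,. $$
Finally, $(E|S-S_m|)^2\le E(S-S_m)^2=\sum_{j,l>m}\{E(A_jA_l)\}^2=\tau_m/\sigma^4$. \hfill$\square$

\subsection{Proof of Theorem~\ref{T:main}}\label{sec:proofmain}

Suppose that $K\sim\kappa\log n/\log\log n$ for some $\kappa>0$, and that $\log m\sim\gamma^{-1}\log\log n$. Then $K=o(m)$. Since $(K/e)^K\le K!\le K^K$, taking logarithms shows that, for each fixed $C>0$,
\begin{equation}\label{eq:orders}
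C^K=n^{o(1)}\,,\qquad K!=n^{\kappa+o(1)}\,,\qquad m^K=n^{\kappa/\gamma+o(1)}\,.
\end{equation}
In the theorem $\kappa=\gamma$. As $\binom{m+K}{K}\le(2m)^K/K!$ for large $n$, the first two terms of \eqref{eq:finite} are at most $n^{-\gamma+o(1)}$. By Assumption~3, the third is at most $n^{-C_{X,3}C_M/2+o(1)}=o(1/n)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{T:lower}}

As in DM, we use mixing laws that have a large atom at zero and carry one sign for each set of $K$ coordinates. Fix $\kappa>\gamma/(2-\gamma)$ and put
$$ K=\Big\lfloor\frac{\kappa\log n}{\log\log n}\Big\rfloor,\quad m=\lfloor K^{1/\gamma}\rfloor,\quad N=\binom mK,\quad \eta=\frac{\sqrt{C_{X,2}}}{C_{X,1}^2}\,e^{-C_{X,3}K/2}\,. $$
By \eqref{eq:orders}, $N=n^{\kappa/\gamma-\kappa+o(1)}$ and $\eta=n^{o(1)}$. Take $n$ so large that $\eta\le1/2$.

Let $\theta=(\theta_J)\in\{-1,1\}^N$ be indexed by the $K$-element subsets $J$ of $\{1,\ldots,m\}$, and let $b=r/\sqrt K$. With probability $1-\eta$, set $A=0$. Otherwise draw $J$ uniformly, draw $\epsilon\in\{-1,1\}^J$ with probability $2^{-K}(1+\theta_J\prod_{j\in J}\epsilon_j)$, and set $A=b\sum_{j\in J}\epsilon_j\varphi_j$. Then $X(t)=\sigma\int_0^tA(s)\,ds$ satisfies Assumptions 1 and 2. It also satisfies Assumption~3, since $\tau_\ell=0$ for $\ell\ge m$ and, for $\ell<m$,
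$$ \tau_\ell\le\big(E\|X'\|_2^2\big)^2=\eta^2C_{X,1}^4=C_{X,2}e^{-C_{X,3}K}\le C_{X,2}e^{-C_{X,3}\ell^\gamma}\,. $$

Summing over $\epsilon$ in \eqref{eq:density} shows that the density of $Y$ is
$$ f_\theta=g_0+\sum_J\theta_Jg_J\,,\qquad g_J=\frac\eta N\,e^{-r^2/2}\prod_{j\in J}\sinh(b\xi_j)\,, $$
where $g_0\in L_2(P_V)$ does not depend on $\theta$. The $g_J$'s are orthogonal because $\sinh$ is odd. Since $E\sinh^2(bZ)=e^{b^2}\sinh(b^2)$ for $Z\sim N(0,1)$, their common squared norm is
$$ \delta^2=\eta^2N^{-2}\sinh^K(r^2/K)=n^{-\kappa(2-\gamma)/\gamma+o(1)}=o(1/n)\,. $$
The atom at zero ensures that $f_\theta\ge1/2$. If $\theta$ and $\theta'$ differ in one sign, the $\chi^2$-divergence between $f_\theta$ and $f_{\theta'}$ is therefore at most $8\delta^2$. For samples of size $n$ it is at most $(1+8\delta^2)^n-1\to0$. Thus the total variation distance between the two laws of the sample is eventually at most $1/2$.

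We may assume that $\hat f_n\in L_2(P_V)$. Let $\hat\theta_J\in\{-1,1\}$ be the sign of $\langle\hat f_n-g_0,g_J\rangle_V$. By Bessel's inequality,
$$ \|\hat f_n-f_\theta\|_V^2\ge\delta^2\sum_J1\{\hat\theta_J\ne\theta_J\}\,. $$
For two parameters that differ only at $J$, the two probabilities of the event $\{\hat\theta_J\ne\theta_J\}$ sum to at least $1/2$. The risk averaged over $\theta$ is thus at least $N\delta^2/4=n^{-\kappa/\gamma+o(1)}$. Letting $\kappa\downarrow\gamma/(2-\gamma)$ proves the theorem. \hfill$\square$

\subsection{Proof of Theorem~\ref{T:sharp}}

We first approximate $f_Y$ by an element of ${\cal C}$. Let $A^{[m]}=\sum_{j\le m}A_j\varphi_j$. By \eqref{eq:LL} and the bounds in Sections~\ref{sec:prooffinite} and~\ref{sec:proofmain},
$$ \|f_Y-E\,L_{A^{[m]}}\|_V^2=E\big(e^S-e^{S_m}\big)=O(1/n)\,. $$
Equation \eqref{eq:LL} and the mean value theorem also give $\|L_a-L_b\|_V^2\le2re^{r^2}\|a-b\|_2$ when $\|a\|_2,\|b\|_2\le r$. Replacing $A^{[m]}$ by a nearest point of ${\cal N}$ therefore yields a deterministic $f_0\in{\cal C}$ with $\|f_Y-f_0\|_V=O(n^{-1/2})$.

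Next we bound the second moment of $h_a(Y)$. We have $h_0=0$. For $a\in{\cal N}\setminus\{0\}$, put $u=a/\|a\|_2$ and $a_j=\langle a,\varphi_j\rangle$. The Cameron--Martin formula and Lemma~\ref{L:shift} give $\langle L_a,\Psi_k\rangle_V=\prod_{j\le m}a_j^{k_j}/\sqrt{k_j!}$. Expanding both sides of $L_{ta}=\prod_{j\le m}L_{ta_j\varphi_j}$ by \eqref{eq:gen} and comparing the coefficients of $t^d$, we find
$$ \frac{\|a\|_2^d}{\sqrt{d!}}\,H_d(\xi_u)=\sum_{k_1+\cdots+k_m=d}\langle L_a,\Psi_k\rangle_V\,\Psi_k\,. $$
Hence $h_a=\sum_{d>K}\|a\|_2^dH_d(\xi_u)/\sqrt{d!}$. Given $A$, the variable $\xi_u(Y)$ is $N(\langle u,A\rangle,1)$, with $|\langle u,A\rangle|\le r$. By Minkowski's inequality, Lemma~\ref{L:shift} and \eqref{eq:orders},
$$ \{E\,h_a^2(Y)\}^{1/2}\le s_n:=\sum_{d>K}\frac{(re^{r^2/2})^d}{\sqrt{d!}}=n^{-\kappa/2+o(1)}\,. $$
The case $A=0$ shows that $\|h_a\|_V\le s_n$ as well.

By Chebyshev's inequality, a block average differs from its mean $\langle f_Y,h_a\rangle_V$ by more than $2s_n\lfloor n/q\rfloor^{-1/2}$ with probability at most $1/4$. The median $T_a$ does so only if at least half of the block averages do. By Hoeffding's inequality, this has probability at most $e^{-q/8}\le1/(n\,\#{\cal N})$. Since $q=O(m\log n)=n^{o(1)}$, a union bound shows that, with probability at least $1-1/n$,
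$$ \Delta(f_0)\le2s_n\lfloor n/q\rfloor^{-1/2}+s_n\|f_Y-f_0\|_V\le n^{-(1+\kappa)/2+o(1)}\,. $$
Both $Q\hat g$ and $Qf_0$ are convex combinations of the $h_a$'s, and $\Delta(\hat g)\le\Delta(f_0)$. Therefore
\begin{align*}
\|Q(\hat g-f_0)\|_V^2&=\langle\hat g-f_0,Q\hat g-Qf_0\rangle_V\\
&\le2\max_{a\in{\cal N}}|\langle\hat g-f_0,h_a\rangle_V|\le4\Delta(f_0)\,.
\end{align*}
The left-hand side never exceeds $4s_n^2$, so the exceptional event contributes $O(1/n)$ to its mean. By Pythagoras' theorem, the variance bound of Section~\ref{sec:prooffinite} and \eqref{eq:orders},
\begin{align*}
{\cal R}\big(\tilde f_Y^{[m,K]},f_Y\big)&=\frac1n\sum_{k\in{\cal I}}\operatorname{var}\Psi_k(Y)+E\|Q(\hat g-f_Y)\|_V^2\\
&\le n^{\kappa/\gamma-\kappa-1+o(1)}+n^{-(1+\kappa)/2+o(1)}+O(1/n)\,.
\end{align*}
For $\kappa=\gamma/(2-\gamma)$, both $\kappa/\gamma-\kappa-1$ and $-(1+\kappa)/2$ equal $-1/(2-\gamma)$. \hfill$\square$

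\section*{References}
\begingroup
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Assouad, P. (1983). Deux remarques sur l'estimation. {\it C. R. Acad. Sci. Paris S\'er. I Math.} {\bf 296}, 1021--1024.
\item Cameron, R.H. and Martin, W.T. (1944). Transformations of Wiener integrals under translations. {\it Ann. of Math.} {\bf 45}, 386--396.
\item Dabo-Niang, S. (2004). Density estimation by orthogonal series in an infinite dimensional space: application to processes of diffusion type I. {\it J. Nonparametr. Stat.} {\bf 16}, 171--186.
\item Delaigle, A. and Meister, A. (2021). Nonparametric density estimation for intentionally corrupted functional data. {\it Statist. Sinica} {\bf 31}, 1915--1934. arXiv:1912.07879.
\item Do, N.T. and Dao, Q.H. (2026). Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890.
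\item Doss, N., Wu, Y., Yang, P. and Zhou, H.H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. {\it Ann. Statist.} {\bf 51}, 62--95.
\item Hall, R., Rinaldo, A. and Wasserman, L. (2013). Differential privacy for functions and functional data. {\it J. Mach. Learn. Res.} {\bf 14}, 703--727.
\item Ingster, Yu.I. and Suslina, I.A. (2003). {\it Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, New York.
\item Juditsky, A. and Nemirovski, A. (2000). Functional aggregation for nonparametric regression. {\it Ann. Statist.} {\bf 28}, 681--712.
\item Kunisky, D., Wein, A.S. and Bandeira, A.S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
\item Nemirovsky, A.S. and Yudin, D.B. (1983). {\it Problem Complexity and Method Efficiency in Optimization}. Wiley, New York.
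\item Rigollet, P. and Tsybakov, A.B. (2007). Linear and convex aggregation of density estimators. {\it Math. Methods Statist.} {\bf 16}, 260--280.
\item Szeg\H{o}, G. (1939). {\it Orthogonal Polynomials}. American Mathematical Society, New York.
\item Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. {\it Ann. Statist.} {\bf 48}, 1981--2007.
\item Yatracos, Y.G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. {\it Ann. Statist.} {\bf 13}, 768--774.
\end{list}
\endgroup

\end{document}
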